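\documentclass[reqno,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

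\title[Null controllability with renewal in age and size]{An Arithmetic Criterion for Null Controllability in Population Dynamics with Diffusion and Renewal in Age and Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a linear diffusive population model with $N$ structuring variables, each with its own renewal condition. For $N=2$ the variables are age and size. The control acts on a set of positive measure in space and on an open set $G$ of pre-reproductive states. Let $L_i$ be the last fertile value of the $i$-th variable. Suppose that each net fertility ends at $L_i$ with a break of finite order and has no stronger singularity before. We prove null controllability in every time larger than the time that a linear flow with periods $L_1,\dots,L_N$ needs to reach $G$. If each net fertility is a power of the distance to $L_i$ times a smooth function not vanishing at $L_i$, null controllability fails below the corresponding time for $\overline G$. In that case, every such $G$ gives null controllability in some time if and only if $1/L_1,\dots,1/L_N$ are rationally independent, and we obtain the exact minimal time for age--size rectangles, outside a countable set of widths. Whenever the flow reaches $G$ in bounded time, we also steer every bounded nonnegative datum, through nonnegative states, to any bounded nonnegative steady state that is bounded below on the control region.
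\end{abstract}

\maketitle

\section{Introduction and main results}

A structured population is usually controlled by intercepting every individual before it reproduces. With age as the only structuring variable, any window of juvenile ages allows this. With a second variable such as size, an individual is controlled only while both variables lie in their windows, and whole lines of descent can avoid a small control region forever. The known results with localization in both variables therefore ask for large regions. We determine what is really needed in the model where both variables are renewed. This model was proposed by Simpor\'e and Biccari \cite[Section 5.1]{SB}, who asked whether their control time for it can be improved.

Let $\Omega$ be a bounded, connected, smooth open subset of a Euclidean space. Let $z=(z_1,\dots,z_N)$ range over $\cD=\prod_{i=1}^N(0,A_i)$, and let $K=L^2(\Omega\times\cD)$. The density $y(x,z,t)$ solves
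\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\displaystyle\frac{\partial y}{\partial t}+\sum_{i=1}^N\frac{\partial y}{\partial z_i}-\Delta y+\sum_{i=1}^N\mu_i(z_i)y=mu&\text{in }\Omega\times\cD\times(0,T),\\[2mm]
\dfrac{\partial y}{\partial\nu}=0&\text{on }\partial\Omega\times\cD\times(0,T),\\[2mm]
\displaystyle y|_{z_i=0}=\int_0^{A_i}\beta_i(z_i)\,y\,dz_i&\text{for }i=1,\dots,N,\\[3mm]
y|_{t=0}=y_0\in K.&
\end{array}\right.
\end{equation}
Here $m$ is the characteristic function of $\omega\times G$, where $\omega\subset\Omega$ has positive measure and $G\subset\cD$ is open and nonempty. The model of \cite{SB} is the case $N=2$, for which we write $z=(a,s)$ and $(A_1,A_2)=(A,S)$.

The mortality and fertility rates satisfy the usual hypotheses, for every $i$:
\begin{itemize}
\item[$(H_1)$] $\mu_i\ge0$ and $\mu_i\in L^1_{\rm loc}([0,A_i))$. The integral of $\mu_i$ over $(0,A_i)$ may be infinite.
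\item[$(H_2)$] $\beta_i\in L^\infty(0,A_i)$, $\beta_i\ge0$ and $\beta_i\not\equiv0$.
\item[$(H_3)$] $\beta_i=0$ on $(0,\hat a_i)$ for some $\hat a_i>0$.
\end{itemize}

\begin{definition}
The \emph{survival probability}, the \emph{net fertility} and the \emph{last fertile value} of the $i$-th variable are
\[
\pi_i(a)=\exp\Big(-\int_0^a\mu_i\Big),\qquad k_i=\beta_i\pi_i,\qquad L_i=\max\supp k_i\in(\hat a_i,A_i].
\]
The \emph{juvenile region} is $\cJ=\prod_i(0,\hat a_i)$.
\end{definition}

We use two hypotheses on the way fertility ends:
\begin{itemize}
\item[$(H_4)$] There are $\gamma_i\ge0$ and a finite signed measure $\kappa_i$ on $[0,L_i]$, with $\kappa_i(\{0\})\ne0$, such that
\[
k_i(L_i-r)=\int_{[0,r]}(r-l)^{\gamma_i}\,d\kappa_i(l)\qquad\text{for a.e. }r\in(0,L_i).
\]
\item[$(H_5)$] $k_i(a)=(L_i-a)^{\gamma_i}g_i(a)$ on $(0,L_i)$, with $\gamma_i\ge0$, $g_i\in C^\infty([0,L_i])$ and $g_i(L_i)\neq0$.
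\end{itemize}
Hypothesis $(H_4)$ says that $k_i$ has a break of finite order at $L_i$ and no stronger singularity before. With $\gamma_i=0$, it covers every $k_i$ of bounded variation with $k_i(L_i-)>0$, hence all step functions. With $\gamma_i=1$, it covers all continuous piecewise $C^2$ functions with a simple zero at $L_i$. Hypothesis $(H_5)$ implies $(H_4)$, by Lemma \ref{lem:H5}. It holds for instance if $\beta_i$ and $\mu_i(a)-\gamma_i/(A_i-a)$ are smooth on $[0,A_i]$ and $\beta_i(A_i)>0$.

We write $\N=\{0,1,2,\dots\}$, $\one=(1,\dots,1)$, $nL=(n_1L_1,\dots,n_NL_N)$ for $n\in\Z^N$, and $\cL=\{nL:n\in\Z^N\}$.

\begin{definition}
The \emph{hitting time} of a set $G\subset\overline{\cJ}$ is
\[
\cT(G)=\sup_{z\in\overline\cD}\ \inf\big\{t\ge0:\ z+nL-t\one\in G\text{ for some }n\in\N^N\big\}\in[0,+\infty].
\]
System \eqref{sys} is \emph{null controllable in time $T$} if for every $y_0\in K$ there is $u\in L^2(\omega\times G\times(0,T))$ such that $y(T)=0$. The infimum of these times is denoted by $T_{\min}\in[0,+\infty]$.
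\end{definition}

Thus $\cT(G)$ is computed by going backward in time from $z$. Each coordinate decreases at unit speed and restarts from $L_i$ when it reaches $0$. This is the line of ancestors in which every renewal took place at the last possible moment. It follows a linear flow on the torus $\R^N/\cL$. Our main result says that only this line has to be intercepted.

\begin{theorem}\label{th:main}
Assume $(H_1)$--$(H_3)$ and $G\subset\cJ$.
\begin{itemize}
\item[(a)] Under $(H_4)$, system \eqref{sys} is null controllable in every time $T>\cT(G)$. If $y_0$ is bounded, the control can be chosen so that $\|u\|_{L^\infty}\le C_T\|y_0\|_{L^\infty}$.
\item[(b)] Under $(H_5)$, system \eqref{sys} is not null controllable in any time $T<\cT(\overline G)$, even if $\omega=\Omega$.
\end{itemize}
In particular, $\cT(\overline G)\le T_{\min}\le\cT(G)$ under $(H_5)$.
\end{theorem}

Controllability from small sets is therefore an arithmetic property.

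\begin{theorem}\label{th:kron}
Assume $(H_1)$--$(H_3)$ and $(H_5)$. The following statements are equivalent.
\begin{itemize}
\item[(i)] For every nonempty open set $G\subset\cJ$, system \eqref{sys} is null controllable in some time.
\item[(ii)] The numbers $1/L_1,\dots,1/L_N$ are linearly independent over $\mathbb Q$.
\end{itemize}
The implication {\rm(ii)}$\Rightarrow${\rm(i)} holds with $(H_4)$ in place of $(H_5)$.
\end{theorem}

Now let $N=2$ and $G=(a_1,a_2)\times(s_1,s_2)$. Define the \emph{width} $w$ of $G$ and, as in \cite{SB}, the times $T_2$ and $T_3$ by
\[
w=(a_2-a_1)+(s_2-s_1),\qquad T_2=s_1+S-s_2,\qquad T_3=a_1+A-a_2 .
\]
If $L_1/L_2$ is rational, let $d>0$ be the generator of $L_1\Z+L_2\Z$. Otherwise let $d=0$. For $w>d$, let $n(w)$ be the least integer $n\geq1$ such that every open interval of length $w$ contains a number $iL_1-jL_2$ with $i,j\in\Z$ and $0\le i<n$.

\begin{theorem}\label{th:rect}
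Assume $(H_1)$--$(H_3)$, $(H_5)$, $N=2$ and $G=(a_1,a_2)\times(s_1,s_2)\subset\cJ$.
\begin{itemize}
\item[(1)] If $w>d$, then \eqref{sys} is null controllable in some time, and $|\cT(G)-n(w)L_1|\le3A+S$. If $w<d$, then \eqref{sys} is not null controllable in any time.
\item[(2)] If $w\notin L_1\Z+L_2\Z$, then $T_{\min}=\cT(G)$.
\item[(3)] If $L_1=A$, $L_2=S$ and $T_2<a_2-a_1$, then
\begin{equation}\label{formula}
\cT(G)=T_2+\max\Big\{T_3,\ S\Big\lfloor\frac{T_2+T_3}{S}\Big\rfloor\Big\}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}\leavevmode
\begin{itemize}
\item[1.] Theorem 5.1 of \cite{SB} requires $T_2<\min\{a_2,\hat a_1\}-a_1$ and gives null controllability for $T>T_3+2T_2$. Theorem 5.2 there is the symmetric statement. Both force $w>\min\{A,S\}$. The time \eqref{formula} is strictly smaller than $T_3+2T_2$ unless $(T_2+T_3)/S$ is an integer.
\item[2.] If $G$ is not contained in $\cJ$, Theorem \ref{th:main}(a) applies to $G\cap\cJ$. So under $(H_1)$--$(H_4)$, if $L_1/L_2$ is irrational, the conditions $a_1<\hat a_1$ and $s_1<\hat a_2$ alone give null controllability in some time.
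\item[3.] For every $N$, the two bounds in Theorem \ref{th:main} differ only exceptionally. Let $(G_r)$ be a one-parameter family with $\overline{G_r}\subset G_{r'}$ for $r<r'$. Then $\cT(G_{r'})\le\cT(\overline{G_r})\le\cT(G_r)$. By monotonicity, $\cT(\overline{G_r})=\cT(G_r)$ for all but countably many $r$.
\end{itemize}
\end{remark}

For $N=1$, system \eqref{sys} is the Lotka--McKendrick equation with diffusion. Its controllability was studied by Ainseba and Ani\c ta \cite{AA} and by Hegoburu and Tucsnak \cite{HT}; see \cite{HMT} for the equation without diffusion. Maity, Tucsnak and Zuazua \cite{MTZ1} reached the time $a_1+A-a_2$, which equals $\cT((a_1,a_2))$, by applying the observability of the heat equation along characteristics. We treat the variable $x$ in the same way. In \cite{MTZ2} they add an age structure to an abstract system that can be controlled during one passage through the age window. The results of \cite[Section 5.1]{SB} are deduced from that theorem, which explains their restriction on the width.

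Age--size models with renewal in age only are treated in \cite{SB,Sim}, again under conditions which ensure that every newborn is intercepted or dies before reproducing. Olive \cite{Ol} recently developed a compactness--uniqueness method for null controllability and obtained the sharp time for a nonlocal model in the age variable alone. That method requires a compact remainder, whereas the remainders that arise here for $N\ge2$ are compact in one variable only. To our knowledge, no necessary condition and no result for small $G$ were known for \eqref{sys} with $N\geq2$.

The main contributions of this paper are the following.
\begin{itemize}
\item We obtain null controllability without intercepting all lines of descent. Under $(H_5)$ with $N=2$, one can always choose fertile values of $a$ and $s$ with a rational ratio. Some lines of descent renewed at these values never meet a small $G$. Yet the system is null controllable if $L_1/L_2$ is irrational.
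\item The main tool is an inequality for functions that solve a renewal equation in each variable (Proposition \ref{prop:cover}). Such a function is estimated, with no loss of derivatives, by its values on any earlier open set that covers $\R^N/\cL$. The proof builds on two known ideas: backward continuation and the absence of small solutions for delay equations \cite{He,HVL}, and Haraux's removal of finitely many modes by local averages \cite{Ha}.
\item Under $(H_1)$--$(H_4)$, with $G\subset\cJ$ and $\cT(G)<\infty$, we steer \emph{every} bounded nonnegative datum to any bounded nonnegative steady state that is bounded below on $\omega\times G$, keeping the state nonnegative (Theorem \ref{th:pos}). The time is logarithmic in the size of the datum. The staircase arguments of \cite{MTZ1,SB} start from a steady state.
\end{itemize}

Section 2 describes the semigroup and its adjoint. Section 3 proves the observability inequality, its failure below the hitting time, and Theorems \ref{th:main}--\ref{th:rect}. Section 4 treats positivity, and Section 5 contains comments and open problems.

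\section{The semigroup of the population model with several renewal conditions}

We assume $(H_1)$--$(H_3)$ from now on. Functions defined on a subinterval of $(0,\infty)$ are extended by zero. The letters $c$ and $C$ denote positive constants that do not depend on the solution considered.

First consider one variable and drop the index $i$. The Lotka--McKendrick semigroup $U$ on $L^2(0,A)$ is given by (see \cite{An,MTZ2})
\begin{equation}\label{U}
(U(t)\varphi)(a)=\begin{cases}\dfrac{\pi(a)}{\pi(a-t)}\varphi(a-t),&a>t,\\[2mm] \pi(a)\,b(t-a),&a<t,\end{cases}
\end{equation}
where
\begin{equation}\label{births}
b=b_0+k*b,\qquad b_0(t)=\int_0^A\frac{k(a+t)}{\pi(a)}\varphi(a)\,da .
\end{equation}
The adjoint state $q(t)=U^*(t)\varphi$ solves $\partial_tq-\partial_aq+\mu q=\beta(a)q(0,t)$, with zero inflow at $a=A$. Multiplying by $\pi$ and integrating along characteristics, we find
\begin{equation}\label{adj1}
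\pi(a)q(a,t)=(\pi\varphi)(a+t)+\int_0^tk(a+t-l)h(l)\,dl,
\end{equation}
where $h=q(0,\cdot)$ is the solution of $h=\pi\varphi+k*h$. Thus
\[
h=\cR\varphi:=\sum_{j\ge0}k^{*j}*(\pi\varphi),
\]
and the sum is locally finite by $(H_3)$. The equation for $h$ turns \eqref{adj1} into
\begin{equation}\label{adj2}
\pi(a)q(a,t)=h(t+a)-\int_0^ak(l)h(t+a-l)\,dl .
\end{equation}

The variables in \eqref{sys} separate. Its free evolution is the positive strongly continuous semigroup
\[
\bU(t)=e^{t\Delta}\otimes U_1(t)\otimes\dots\otimes U_N(t)
\]
on $K$, where $\Delta$ is the Neumann Laplacian. We denote its generator by $\cA$. Solutions of \eqref{sys} are mild solutions, $y(t)=\bU(t)y_0+\int_0^t\bU(t-l)mu(l)\,dl$. We set
\[
\pi(z)=\prod_i\pi_i(z_i),\qquad D_i=A_i-L_i,\qquad \tilde k_i(r)=k_i(L_i-r)\quad(0<r<L_i).
\]

\begin{proposition}\label{prop:rep}
Let $q_0\in K$, $q(t)=\bU^*(t)q_0$ and $F=(\cR_1\otimes\dots\otimes\cR_N)q_0$. Thus $F$ is a function on $\Omega\times(0,\infty)^N$.
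\begin{itemize}
\item[(i)] For a.e.\ $x$ and every $i$, the function $F(x,\cdot)$ satisfies
\begin{equation}\label{ren}
F(\zeta+L_ie_i)=\int_0^{L_i}\tilde k_i(r)F(\zeta+re_i)\,dr
\end{equation}
for a.e.\ $\zeta$ with $\zeta_i>D_i$. Here $(e_i)$ is the canonical basis of $\R^N$.
\item[(ii)] For $z\in\cJ$ we have $\pi(z)q(\cdot,z,t)=e^{t\Delta}F(\cdot,z+t\one)$.
\item[(iii)] For $0\le\tau<T$ and $p\in\{1,2\}$,
\[
\|q(T)\|_{L^p(\Omega\times\cD)}\le C\|e^{T\Delta}F\|_{L^p(\Omega\times\prod_i(\tau,T+A_i))}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
It suffices to argue in each variable separately. For $t>A$ we have $h(t)=\int_0^Lk(l)h(t-l)\,dl$, which gives (i). For $a<\hat a$ the integral in \eqref{adj2} vanishes, which gives (ii).

For (iii), let $\varepsilon=\min\{T-\tau,A\}$. On $(0,A-\varepsilon)$ the function $\pi$ is bounded below, and \eqref{adj2} expresses $q(\cdot,T)$ in terms of $h|_{(T,T+A)}$. For $a>A-\varepsilon$, formula \eqref{adj1} reads
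\[
q(a,T)=\int_a^A\frac{\pi(l)}{\pi(a)}\beta(l)h(T+a-l)\,dl .
\]
The kernel is bounded and only $h|_{(\tau,T)}$ appears. So $U^*(T)\varphi$ is the image of $h$ under a bounded operator from $L^p(\tau,T+A)$ to $L^p(0,A)$. Fubini's theorem gives (iii).
\end{proof}

We shall use the Abel kernels $\Phi_\alpha(r)=r^{\alpha-1}/\Gamma(\alpha)$, for $r,\alpha>0$. They satisfy $\Phi_\alpha*\Phi_{\alpha'}=\Phi_{\alpha+\alpha'}$. After multiplying $\kappa$ by a constant, $(H_4)$ reads $\tilde k=\Phi_{\gamma+1}*\kappa$ on $(0,L)$.

\begin{lemma}\label{lem:H5}
Hypothesis $(H_5)$ implies $(H_4)$.
\end{lemma}

\begin{proof}
Fix an integer $j>\gamma+1$. On $(0,L)$ we have $(\Phi_{j-\gamma-1}*\tilde k)(r)=r^{j-1}f(r)$, where
\[
f(r)=\frac1{\Gamma(j-\gamma-1)}\int_0^1(1-l)^{j-\gamma-2}\,l^\gamma g(L-rl)\,dl
\]
is smooth on $[0,L]$ and $f(0)\ne0$. By Taylor's formula, $r^{j-1}f=\Phi_j*\kappa$ with $\kappa=(j-1)!f(0)\delta_0+(r^{j-1}f)^{(j)}dr$. Convolving with $\Phi_{\gamma+1}$ and differentiating $j$ times gives $\tilde k=\Phi_{\gamma+1}*\kappa$.
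\end{proof}

\section{An observability inequality}

By duality \cite[Theorem 11.2.1]{TW}, system \eqref{sys} is null controllable in time $T$ if and only if the inequality
\begin{equation}\label{obs}
\|q(T)\|_{L^p(\Omega\times\cD)}\le C\|q\|_{L^p(\omega\times G\times(0,T))},\qquad q(t)=\bU^*(t)q_0,\quad q_0\in K,
\end{equation}
holds with $p=2$. Functions are complex valued in this section.

\subsection{Proof of Theorem \ref{th:main}(a)}
The statement reduces to the following one.

\begin{theorem}\label{th:obs}
Assume $(H_1)$--$(H_4)$, $G\subset\cJ$ and $T>\cT(G)$. Then \eqref{obs} holds for $p=1$ and for $p=2$.
\end{theorem}

Indeed, the case $p=2$ gives null controllability. If $y_0$ is bounded, the case $p=1$ shows that the linear form
\[
q|_{\omega\times G\times(0,T)}\longmapsto-\int_{\Omega\times\cD}y_0\,q(T)
\]
is well defined and has norm at most $C\|y_0\|_{L^\infty}$ on a subspace of $L^1$. By the Hahn--Banach theorem it is represented by a function $u(T-\cdot)$ with $\|u\|_{L^\infty}\le C\|y_0\|_{L^\infty}$. Duhamel's formula then gives $y(T)=0$. If $y_0$ is real, we may replace $u$ by its real part.

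Theorem \ref{th:obs} rests on two propositions. The first is due to Burq and Moyano \cite{BM}.

\begin{proposition}\label{prop:heat}
Let $\omega\subset\Omega$ have positive measure and let $0\le t'<t''\le T$. There is $C$ such that
\[
\|e^{T\Delta}f\|_{L^2(\Omega)}\le C\int_{t'}^{t''}\!\!\int_\omega|e^{t\Delta}f|\,dx\,dt\qquad\text{for all }f\in L^2(\Omega).
\]
\end{proposition}

The second is the core of the paper. Fix $p\in\{1,2\}$ and let $Q=\prod_i(0,L_i)$. Let $\cX$ be the space of all $F\in L^p_{\rm loc}([0,\infty)^N)$ that satisfy \eqref{ren} for every $i$ and a.e.\ $\zeta\in(0,\infty)^N$.

\begin{proposition}\label{prop:cover}
Assume $(H_4)$. Let $\tau\in[0,\infty)^N$, and let $E\subset\prod_i(0,\tau_i+L_i)$ be an open set such that $E+\cL=\R^N$. There are a compact set $E'\subset E$ and a constant $C$ such that
\[
\|F\|_{L^p(\tau+Q)}\le C\|F\|_{L^p(E')}\qquad\text{for all }F\in\cX .
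\]
\end{proposition}

We need three lemmas in one variable, and we again drop the index. Let $X$ be the space of all $h\in L^p_{\rm loc}([0,\infty))$ such that
\begin{equation}\label{ren1}
h(t+L)=\int_0^L\tilde k(r)h(t+r)\,dr\qquad\text{for a.e. }t>0,
\end{equation}
with the norm of $L^p(0,L)$. Since $\tilde k=0$ on $(L-\hat a,L)$, this equation is solved in steps of length $\hat a$. So every element of $L^p(0,L)$ extends uniquely to an element of $X$, and the extension is bounded into $L^p$ of each bounded interval. The shifts $\Theta_rh=h(\cdot+r)$, $r\ge0$, form a strongly continuous semigroup on $X$.

For a finite measure $\nu$ with compact support in $[0,\infty)$, put
\[
\Theta[\nu]=\int\Theta_r\,d\nu(r),\qquad\text{so that}\qquad\Theta[\nu*\nu']=\Theta[\nu]\Theta[\nu'].
\]
If $f$ is integrable with compact support, then $\Theta[f]$ is compact. This follows from the Arzel\`a--Ascoli theorem for smooth $f$, and by density in general. By \eqref{ren1}, $\Theta_L=\Theta[\tilde k]$, so the semigroup is eventually compact.

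We recall what this implies \cite[Section V.3]{EN}. The spectrum $\Lambda$ of the generator is countable and consists of eigenvalues. For each $R>0$ there is a splitting $X=Y_R\oplus Z_R$ into closed invariant subspaces. The space $Y_R$ is finite dimensional and is the sum of the generalized eigenspaces with $\operatorname{Re}\lambda\ge-R$. The spaces $Z_R$ decrease as $R$ increases, and $\|\Theta_r|_{Z_R}\|\le C_Re^{-Rr}$. Since the generator is $d/dt$, its eigenfunctions are multiples of $e^{\lambda t}$, and $Y_R$ consists of exponential polynomials.

\begin{lemma}\label{lem:small}
We have $\|\Theta_L|_{Z_R}\|\to0$ as $R\to\infty$.
\end{lemma}

\begin{proof}
We first show that $\bigcap_RZ_R=\{0\}$, by the classical argument for small solutions \cite{He}. An element $h$ of this intersection decays faster than every exponential. Its Laplace transform $\hat h$ is therefore entire and bounded on the imaginary axis. The function $f=h-k*h$ is supported in $[0,L]$, and $(1-\hat k)\hat h=\hat f$. By Lindel\"of's theorem, an entire quotient of two functions of exponential type is of exponential type. Hence $h$ has compact support, by the Paley--Wiener--Schwartz theorem.

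Suppose that $h\ne0$, and let $t_*=\max\supp h>0$. Titchmarsh's convolution theorem gives $\max\supp(k*h)=L+t_*$. This is impossible, because $k*h=h-f$ is supported in $[0,\max\{t_*,L\}]$.

If the lemma were false, there would be $R_j\to\infty$ and unit vectors $h_j\in Z_{R_j}$ with $\|\Theta_Lh_j\|\ge c$. By compactness, a subsequence of $\Theta_Lh_j\in Z_{R_j}$ would converge to a nonzero element of $\bigcap_RZ_R$.
\end{proof}

The next lemma is the only place in the proof of Theorem \ref{th:obs} where $(H_4)$ is used. It says that a local average of $h$ near $t-L$ equals $h(t)$ plus an average of later values.

\begin{lemma}\label{lem:back}
Assume $(H_4)$ and let $\varepsilon>0$. There are an integrable function $J$ supported in $[0,\varepsilon]$ and a finite measure $\nu$ on $[0,L]$ such that
\[
\Theta[J]=\Theta_L\Theta[\nu],\qquad\nu(\{0\})=1,\qquad\int e^{\lambda r}d\nu(r)\ne0\quad\text{for all }\lambda\in\Lambda .
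\]
\end{lemma}

\begin{proof}
Put $\Phi=\Phi_{\gamma+1}$. On $(0,L)$ we have $\tilde k=\Phi*\kappa$, where $\kappa=\kappa_0(\delta_0-\kappa')$, $\kappa_0$ is a nonzero number and $\kappa'(\{0\})=0$. For large $M$ we have $\int e^{-Mr}d|\kappa'|<1$. Hence $\kappa''=\sum_{j\ge0}(\kappa')^{*j}$ is a locally finite measure on $[0,\infty)$, with $\kappa''(\{0\})=1$ and $\kappa*\kappa''=\kappa_0\delta_0$.

Let $\chi\ge0$ be smooth on $[0,\infty)$, equal to $1$ near $0$ and supported in $[0,1]$. For $0<\varepsilon'<\min\{\varepsilon,L\}$, put
\[
J(r)=\kappa_0\chi(r/\varepsilon')\Phi(r).
\]
The function $\psi=(1-\chi(\cdot/\varepsilon'))\Phi$ is smooth and vanishes near $0$. So, for an integer $j>\gamma+1$,
\[
\psi=\Phi_j*\psi^{(j)}=\Phi*\theta,\qquad\text{where }\theta=\Phi_{j-\gamma-1}*\psi^{(j)}\text{ is continuous}.
\]
Let $\nu_0$ be the restriction to $[0,L]$ of $\kappa''*(\delta_0-\theta)$. Then $\nu_0(\{0\})=1$, and on $(0,L)$ we have
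\[
\tilde k*\nu_0=\kappa_0\Phi*(\delta_0-\theta)=J.
\]
Thus the integrable function $J-\tilde k*\nu_0$ is supported in $[L,2L]$. Write it as $\delta_L*f$ with $f\in L^1(0,L)$, and set $\nu=\nu_0+f\,dr$. Since $\Theta[\tilde k]=\Theta_L$, we obtain $\Theta[J]=\Theta_L\Theta[\nu]$.

Applying this identity to $e^{\lambda t}$, with $\lambda\in\Lambda$, gives
\[
e^{\lambda L}\int e^{\lambda r}d\nu(r)=\kappa_0(\varepsilon')^{\gamma+1}\int_0^1e^{\varepsilon'\lambda r}\chi(r)\Phi(r)\,dr .
\]
The last integral is an entire function of $\varepsilon'$, positive at $\varepsilon'=0$. Since $\Lambda$ is countable, it suffices to choose $\varepsilon'$ outside a countable set.
\end{proof}

The third lemma is a version of Haraux's averaging argument \cite{Ha}.

\begin{lemma}\label{lem:filter}
Let $R,\rho>0$. There is $f\in L^1(0,\rho)$ such that $H=\Id-\Theta[f]$ vanishes on $Y_R$ and is invertible on $Z_R$.
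\end{lemma}

\begin{proof}
The operator $H$ vanishes on $Y_R$ as soon as
\[
\int_0^\rho f(r)e^{\lambda r}dr=1,\qquad\int_0^\rho f(r)r^je^{\lambda r}dr=0\quad(1\le j\le\dim Y_R)
\]
for the finitely many $\lambda\in\Lambda$ with $\operatorname{Re}\lambda\ge-R$. The functions $r^je^{\lambda r}$ are linearly independent on $(0,\rho)$, so these conditions define a nonempty closed affine subspace of $L^1(0,\rho)$. For the same reason, for any other $\lambda\in\Lambda$, the equation $\int fe^{\lambda r}dr=1$ defines a proper closed affine subspace of it. By Baire's theorem we can choose $f$ so that none of these further equations holds.

The kernel of $H|_{Z_R}$ is finite dimensional and invariant under the shifts. If it were nontrivial, it would contain some $e^{\lambda t}$ with $\lambda\in\Lambda$ and $\operatorname{Re}\lambda<-R$. Our choice of $f$ excludes this. The Fredholm alternative concludes the proof.
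\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cover}]
Extending in one variable at a time, we identify $\cX$ with $L^p(Q)$ and give it the norm of $L^p(Q)$. This norm controls the $L^p$ norm on every bounded set. A bounded operator on the space $X_i$ of the $i$-th variable acts boundedly on $\cX$ in that variable, by Fubini's theorem. Operators acting in different variables commute.

\smallskip
\noindent\textbf{Step 1: transfer of the observation to the cell $Q$.}
For $\zeta\in\overline Q$ there is $n\in\Z^N$ with $\tau+\zeta-nL\in E$. The assumption on $E$ gives $\zeta_i-n_iL_i<L_i$, so $n\in\N^N$. By compactness there are nonempty open boxes $Q_1,\dots,Q_\ell\subset Q$ covering $Q$, multi-indices $n^1,\dots,n^\ell\in\N^N$ and $\rho>0$ such that
\[
E':=\bigcup_{\alpha=1}^\ell\big(\tau-n^\alpha L+\overline{Q_\alpha}+[0,2\rho]^N\big)\subset E .
\]
Let $\bar n\ge1$ be an integer bounding all the $n_i^\alpha$. In each variable take $J_i$ and $\nu_i$ from Lemma \ref{lem:back}, with $\varepsilon=\rho/\bar n$. Let $B_i=\Theta[\nu_i]$, acting in the $i$-th variable. For $W\in\cX$ and $r\in\{0,\rho\}$, put
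\[
B^\alpha=\prod_iB_i^{n_i^\alpha},\qquad\cO_r(W)=\sum_{\alpha=1}^\ell\|B^\alpha W\|_{L^p(Q_\alpha+[0,r]^N)} .
\]
Both $\cO_0$ and $\cO_\rho$ are bounded seminorms on $\cX$.

By Lemma \ref{lem:back}, $(B^\alpha F)(\cdot+n^\alpha L)=\prod_i\Theta[J_i]^{n_i^\alpha}F$. The right-hand side is an integral, against a finite measure, of translates of $F$ by vectors of $[0,\rho]^N$. Minkowski's inequality therefore gives
\[
\cO_\rho\big(F(\cdot+\tau)\big)\le C\|F\|_{L^p(E')} .
\]
It remains to prove that
\begin{equation}\label{goal}
\|W\|\le C\,\cO_\rho(W)\qquad\text{for all }W\in\cX .
\end{equation}

\smallskip
\noindent\textbf{Step 2: on rapidly decaying solutions, $B_i$ is close to the identity.}
Choose $\eta>0$, then $M>0$, then $R>0$ such that, for every $i$,
\[
\ell\big((1+\eta)^{N\bar n}-1\big)\le\tfrac12,\qquad2\int_{(0,L_i]}e^{-Mr}d|\nu_i|(r)\le\eta,\qquad e^{2ML_i}\|\Theta_{L_i}|_{Z_i}\|\le1 .
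\]
Here $X_i=Y_i\oplus Z_i$ is the splitting at level $R$, and the last choice is possible by Lemma \ref{lem:small}. We use the equivalent norms
\[
\|h\|_M=\|e^{Mt}h\|_{L^p(0,L_i)}\ \text{ on }X_i,\qquad\|W\|_M=\|e^{M(\zeta_1+\dots+\zeta_N)}W\|_{L^p(Q)}\ \text{ on }\cX.
\]
For $h\in Z_i$ we have $\|e^{Mt}h\|_{L^p(L_i,2L_i)}\le\|h\|_M$. Hence $\|\Theta_rh\|_M\le2e^{-Mr}\|h\|_M$ for $0\le r\le L_i$. Since $\nu_i(\{0\})=1$, it follows that
\begin{equation}\label{close}
\|B_ih-h\|_M\le\eta\|h\|_M\qquad\text{for all }h\in Z_i .
\end{equation}

\smallskip
\noindent\textbf{Step 3: estimate on each block.}
Let $P_i$ be the projection onto $Z_i$ along $Y_i$. For $I\subset\{1,\dots,N\}$, put
\[
P_I=\prod_{i\in I}P_i\prod_{i\notin I}(\Id-P_i).
\]
These projections commute with the shifts and their sum is $\Id$. We claim that
\begin{equation}\label{block}
\|W\|\le C\,\cO_0(W)\qquad\text{for all }W\in P_I\cX .
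\end{equation}

Write $\zeta=(\zeta',\zeta'')$, where $\zeta'$ collects the variables with index in $I$. Accordingly, write $Q=Q'\times Q''$, $Q_\alpha=Q'_\alpha\times Q''_\alpha$ and $B^\alpha=B'_\alpha B''_\alpha$. If one group of variables is empty, it is omitted.

The space $Y''=\bigotimes_{i\notin I}Y_i$ is finite dimensional and consists of analytic functions. The operator $B''_\alpha$ is invertible on it, because the eigenvalues of $B_i|_{Y_i}$ are the nonzero numbers $\int e^{\lambda r}d\nu_i$. Therefore
\[
\|V\|_{L^p(Q'')}\le C\|B''_\alpha V\|_{L^p(Q''_\alpha)}\qquad\text{for all }V\in Y''.
\]
Let $W\in P_I\cX$. For a.e.\ $\zeta'$, the function $V=(B'_\alpha W)(\zeta',\cdot)$ belongs to $Y''$. Integrating over $\zeta'\in Q'_\alpha$, we get
\begin{equation}\label{slab}
\|B'_\alpha W\|_{L^p(Q'_\alpha\times Q'')}\le C\|B^\alpha W\|_{L^p(Q_\alpha)} .
\end{equation}
On the other hand, by \eqref{close}, $B_i-\Id$ has norm at most $\eta$ on $(P_I\cX,\|\cdot\|_M)$ for each $i\in I$. Hence
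\[
\|B'_\alpha W-W\|_M\le\big((1+\eta)^{N\bar n}-1\big)\|W\|_M\le\frac1{2\ell}\|W\|_M .
\]
The sets $Q'_\alpha\times Q''$ cover $Q$. So
\[
\|W\|_M\le C\sum_{\alpha=1}^\ell\|B'_\alpha W\|_{L^p(Q'_\alpha\times Q'')}+\tfrac12\|W\|_M ,
\]
and \eqref{block} follows from \eqref{slab}.

\smallskip
\noindent\textbf{Step 4: separation of the blocks.}
Take $H_i$ from Lemma \ref{lem:filter}, with the above $R$ and $\rho$, and put $H_I=\prod_{i\in I}H_i$. This operator commutes with $B^\alpha$. It is an integral, against a finite measure, of translations by vectors of $[0,\rho]^N$. Hence
\[
\cO_0(H_IW)\le C\,\cO_\rho(W)\qquad\text{for all }W\in\cX.
\]
Moreover, $H_I$ is invertible on $P_I\cX$, and $H_IP_{I'}=0$ unless $I\subset I'$. Thus
\[
H_IP_IW=H_IW-\sum_{I'\supsetneq I}H_IP_{I'}W .
\]
By \eqref{block} and the boundedness of $\cO_0$,
\[
\|P_IW\|\le C\|H_IP_IW\|\le C\,\cO_0(H_IP_IW)\le C\,\cO_\rho(W)+C\sum_{I'\supsetneq I}\|P_{I'}W\| .
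\]
A descending induction on the cardinality of $I$ gives $\|P_IW\|\le C\cO_\rho(W)$ for every $I$. Summing over $I$ proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:obs}]
Fix a number $\tau$ with $\cT(G)<\tau<T$. Taking $z=(A_1,\dots,A_N)$ in the definition of $\cT(G)$ shows that $\tau>A_i-\hat a_i>D_i$ for all $i$. Consider the open set
\[
E=\big(G+(0,T)\one\big)\cap\prod_i(D_i,\tau+L_i).
\]
We claim that $E+\cL=\R^N$. Every point is congruent modulo $\cL$ to some $z\in\prod_i(D_i,A_i]$. Since $G$ is open and $\cT(G)<\tau$, there are $n\in\N^N$ and $t\in(0,\tau)$ such that $z+nL-t\one\in G$. Then $D_i<z_i+n_iL_i<\tau+\hat a_i$, so $z+nL\in E$. This proves the claim.

Let $F$ be as in Proposition \ref{prop:rep}, and put $\widetilde F=e^{T\Delta}F$. By part (i) of that proposition, $\widetilde F(x,D+\cdot)\in\cX$ for a.e.\ $x$, where $D=(D_1,\dots,D_N)$. We use part (iii), then the boundedness of the extension from a cell, and then Proposition \ref{prop:cover} with the origin moved to $D$. This gives a compact set $E'\subset E$ such that
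\begin{equation}\label{half}
\|q(T)\|_{L^p(\Omega\times\cD)}\le C\|\widetilde F\|_{L^p(\Omega\times(\tau\one+Q))}\le C\|\widetilde F\|_{L^p(\Omega\times E')} .
\end{equation}

Each point of $E'$ has a neighbourhood $O$ and a time interval $(t',t'')\subset(0,T)$ such that $\zeta-t\one\in G$ for all $\zeta\in O$ and $t\in(t',t'')$. Finitely many such neighbourhoods cover $E'$. Proposition \ref{prop:heat} and H\"older's inequality give, for a.e.\ $\zeta\in E'$,
\[
\|\widetilde F(\cdot,\zeta)\|^p_{L^p(\Omega)}\le C\int_{\{t\in(0,T):\,\zeta-t\one\in G\}}\|e^{t\Delta}F(\cdot,\zeta)\|^p_{L^p(\omega)}\,dt .
\]
Integrate over $E'$, substitute $\zeta=z+t\one$, and use Proposition \ref{prop:rep}(ii) with $\pi\le1$. We obtain $\|\widetilde F\|_{L^p(\Omega\times E')}\le C\|q\|_{L^p(\omega\times G\times(0,T))}$. Together with \eqref{half}, this proves \eqref{obs}.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}(b)}
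As for the geometric control condition of the wave equation \cite{BLR}, we use oscillating solutions concentrated along an orbit that misses the control region.

\begin{proposition}\label{prop:neg}
Assume $(H_1)$--$(H_3)$ and $G\subset\cJ$. Suppose that each $k_i$ is $C^\infty$ on $\R\setminus\{\ell_i\}$ for some $\ell_i>0$. Suppose also that, for some $M$ and all large $\xi$,
\begin{equation}\label{fourier}
\Big|\int k_i(a)e^{-\ii\xi a}\,da\Big|\ge\xi^{-M}.
\end{equation}
If there is $z^0\in\overline\cD$ such that $z^0+(n_1\ell_1,\dots,n_N\ell_N)\notin\overline G+[0,T]\one$ for all $n\in\N^N$, then \eqref{sys} is not null controllable in time $T$.
\end{proposition}

\begin{proof}
The condition on $z^0$ is open, because $\overline G+[0,T]\one$ is compact. So we may assume that $z^0\in\cD$. For $j\in\N$, put $I_{i,j}=z_i^0+j\ell_i+[-2\varepsilon,2\varepsilon]$. Choose $\varepsilon>0$ so small that $I_{i,0}\subset(0,A_i)$, that $4\varepsilon<\ell_i$, and that no box $\prod_iI_{i,n_i}$ meets $\overline G+[0,T]\one$.

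Take $\varphi_i\in C_c^\infty(z_i^0-\varepsilon,z_i^0+\varepsilon)$ with integral $1$, and put
\[
f_i(a)=\varphi_i(a)e^{\ii\xi a},\qquad q_0(x,z)=\prod_i\frac{f_i(z_i)}{\pi_i(z_i)} .
\]
This datum does not depend on $x$. We have $F=\prod_ih_i(\zeta_i)$, where $h_i=\sum_jk_i^{*j}*f_i$.

The function $k_i^{*j}*f_i$ is bounded uniformly in $\xi$ and is supported in a fixed compact set. The singular support of $k_i^{*j}$ is contained in $\{j\ell_i\}$. So integration by parts shows that $k_i^{*j}*f_i=O(\xi^{-\infty})$ uniformly outside $I_{i,j}$, where $O(\xi^{-\infty})$ means decay faster than every power of $\xi$. At each point of $\overline G+[0,T]\one$, at least one coordinate $\zeta_i$ lies outside $\bigcup_jI_{i,j}$. Hence $F=O(\xi^{-\infty})$ uniformly on this set. Since $\pi$ is bounded below on $\cJ$, Proposition \ref{prop:rep}(ii) gives
\begin{equation}\label{invisible}
\|q\|_{L^2(\Omega\times G\times(0,T))}=O(\xi^{-\infty}).
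\end{equation}

Now fix $j$ such that $I_{i,j}\subset(T,\infty)$ for all $i$. By \eqref{fourier}, the Fourier transform of $k_i^{*j}*f_i$ at $\xi$ has modulus at least $\xi^{-Mj}$. This function is $O(\xi^{-\infty})$ outside $I_{i,j}$, and the other terms of $h_i$ are $O(\xi^{-\infty})$ on $I_{i,j}$. So $\|h_i\|_{L^1(I_{i,j})}\ge\frac12\xi^{-Mj}$ for large $\xi$.

By the semigroup property, $h_i(T+\cdot)=\cR_iU_i^*(T)(f_i/\pi_i)$. Therefore $\|U_i^*(T)(f_i/\pi_i)\|_{L^2}\ge c\xi^{-Mj}$, and $\|q(T)\|_K\ge c\xi^{-NMj}$. In view of \eqref{invisible}, inequality \eqref{obs} fails for $p=2$.
\end{proof}

Under $(H_3)$ and $(H_5)$, the function $k_i$ is smooth on $\R\setminus\{L_i\}$. By the classical asymptotics of Fourier integrals with an algebraic endpoint singularity \cite[Section 2.8]{Er}, the left-hand side of \eqref{fourier} is equivalent to $\Gamma(\gamma_i+1)|g_i(L_i)|\xi^{-\gamma_i-1}$. If $T<\cT(\overline G)$, the definition of $\cT$ provides a point $z^0$ as in Proposition \ref{prop:neg}, with $\ell_i=L_i$. This proves Theorem \ref{th:main}(b).

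\subsection{Proof of Theorem \ref{th:kron}}
Assume (ii). By Kronecker's theorem, every half-orbit $\{z-t\one:t>\max_iA_i\}$ is dense in $\R^N/\cL$. So for each $z\in\overline\cD$ there are $t>\max_iA_i$ and $n\in\Z^N$ with $z+nL-t\one\in G$. Then $n_iL_i>t-z_i>0$, so $n\in\N^N$. The same $t$ and $n$ work for nearby points, because $G$ is open. By compactness $\cT(G)<\infty$, and Theorem \ref{th:main}(a) gives (i).

Conversely, suppose that $\sum_ij_i/L_i=0$ for some $j\in\Z^N\setminus\{0\}$. The quantity $\sum_ij_iz_i/L_i\in\R/\Z$ is invariant under $z\mapsto z+nL-t\one$, and it takes every value on $\overline\cD$. If $G$ is a small ball, it omits a value on $\overline G$. Then $\cT(\overline G)=\infty$, and (i) fails by Theorem \ref{th:main}(b).\qed

\subsection{Proof of Theorem \ref{th:rect}}
Let $I=(a_1-s_2,a_2-s_1)$, an interval of length $w$. The line $\{\zeta-t\one:t\in\R\}$ meets $G$ if and only if $\zeta_1-\zeta_2\in I$. It meets $\overline G$ if and only if $\zeta_1-\zeta_2\in\overline I$. In both cases the meeting times lie in $(\zeta_1-A,\zeta_1]$. We apply this to $\zeta=z+(iL_1,jL_2)$. Note that $z_1-z_2$ ranges over $[-S,A]$ as $z$ ranges over $\overline\cD$.

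\smallskip
\noindent\textbf{Proof of (1).}
If $w<d$, choose $z$ with $z_1-z_2\notin\overline I+d\Z$. Then $\cT(\overline G)=\infty$, and Theorem \ref{th:main}(b) applies.

Let $w>d$, put $n=n(w)$, and let $i_0=\lceil(A+S)/L_1\rceil$. For each $z\in\overline\cD$ there are integers $i\in[i_0,i_0+n)$ and $j$ such that $z_1-z_2+iL_1-jL_2\in I$. Since $iL_1\ge A+S$, the integer $j$ and the meeting times are nonnegative. Thus
\[
\cT(G)\le A+(i_0+n)L_1\le nL_1+3A+S,
\]
and Theorem \ref{th:main}(a) applies. By the minimality of $n$, we can also choose $z$ so that no pair $(i,j)$ with $0\le i<n-1$ gives a meeting. Hence $\cT(G)\ge(n-1)L_1-A\ge nL_1-2A$.

\smallskip
\noindent\textbf{Proof of (2).}
It suffices to show that $0<T<\cT(G)$ implies $T\le\cT(\overline G)$. There are $z\in\overline\cD$ and $\eta>0$ such that the segment $\{z-t\one:0\le t\le T+2\eta\}$ misses all the rectangles $G-nL$, $n\in\N^2$. This remains true if a coordinate $z_i=0$ is replaced by $L_i$. After reducing $\eta$, we may therefore assume that $z'=z-\eta\one\in\cD$.

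The segment $\Sigma=\{z'-t\one:0\le t\le T\}$ lies in the relative interior of the previous one. So it can meet $\overline G-nL$ only at the corner $(a_1,s_2)-nL$ or at the corner $(a_2,s_1)-nL$. If corners of both types occurred, we would have $w\in L_1\Z+L_2\Z$, because $a-s$ is constant on $\Sigma$. Thus all the rectangles that $\Sigma$ touches lie on the same side of it. A small transversal translation of $\Sigma$ then misses all the closed rectangles, and $\cT(\overline G)\ge T$.

\smallskip
\noindent\textbf{Proof of (3).}
Here $\overline\cD=[0,L_1]\times[0,L_2]$, so the constraint $n\in\N^2$ is automatic for $t\ge0$. Along an orbit of the torus, the times at which the age is outside $(a_1,a_2)$ form disjoint closed intervals of length $T_3$, with period $A$. Call them age gaps. Likewise there are size gaps, of length $T_2$ and period $S$. The two phases are arbitrary, and $\cT(G)$ is the supremum of the lengths of the connected components of the union of all gaps.

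Since $T_2<a_2-a_1$, a component contains at most one age gap. If it contains none, its length is $T_2$. If it contains one, every size gap in the component meets that age gap. The length is then at most $T_2+T_3$, unless both endpoints belong to size gaps. In that case the length is $T_2+jS$ for an integer $j\ge0$ with $jS-T_2\le T_3$. This proves the upper bound in \eqref{formula}. The bound is attained when $[0,T_2]$ is a size gap and $[T_2,T_2+T_3]$ is an age gap.\qed

\section{Controls preserving positivity}

The null controls above need not keep the density nonnegative. We now show that positive targets can be reached without losing positivity. We first stabilize by a localized harvesting term and then apply a small exact control. This two-stage strategy is known for parabolic equations; see \cite{PZ}.

\begin{definition}
A nonnegative function $g\in L^\infty(\Omega\times\cD)$ is a \emph{persistent state with rate $\sigma\in\R$} if there is $v\in L^\infty(\omega\times G)$ such that $e^{\sigma t}g$ solves \eqref{sys} with the control $e^{\sigma t}v$.
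\end{definition}

Steady states are the case $\sigma=0$. The stable distribution of the uncontrolled population is a persistent state with $v=0$.

\begin{theorem}\label{th:pos}
Assume $(H_1)$--$(H_4)$, $G\subset\cJ$ and $\cT(G)<\infty$. Let $g$ be a persistent state with rate $\sigma$, such that $g\ge\delta>0$ on $\omega\times G$. There is $C>0$ with the following property. For every nonnegative $y_0\in L^\infty(\Omega\times\cD)$ and every $T\ge C\log(2+\|y_0\|_{L^\infty})$, there is a bounded control such that
\[
y(t)\ge0\quad\text{for }0\le t\le T,\qquad y(T)=e^{\sigma T}g .
\]
If $\Omega\setminus\omega$ contains a ball, the logarithmic order is optimal: any such transfer from a constant $y_0=M\geq1$ needs a time $T\ge c\log M-C$.
\end{theorem}

Put $V(t)=e^{-\sigma t}\bU(t)$ and $t_1=\max_iA_i$. We need the following bounds.

\begin{lemma}\label{lem:pos}
The operators $V(t)$ are bounded on $L^\infty$, locally uniformly in $t$. We have $V(t_1)1\le C\pi$, and $V(t)m\le C\pi$ for $0\le t\le t_1$. There is $t_0>1$ such that $V(t)m\ge c\pi$ for $t_0-1\le t\le t_0$.
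\end{lemma}

\begin{proof}
In \eqref{births}, $b$ is bounded on bounded intervals by $C\|\varphi\|_{L^1}$. So \eqref{U} gives the bound on $L^\infty$, as well as $U_i(t_1)1\le C\pi_i$ and $U_i(t)\pi_i\le C\pi_i$ for $t\le t_1$. Since $m\le C\pi$, the upper bounds follow.

For the lower bound, take an open box $\prod_iI_i\subset G$, and let $\varphi$ be the characteristic function of $I_i$. The corresponding $b_0$ is continuous, nonnegative and not identically zero. So is $k_i*k_i$. These two functions are therefore positive on open intervals $I'$ and $I''$ of $(0,\infty)$, respectively. The continuous function $b=\sum_jk_i^{*j}*b_0$ is then positive on $\bigcup_{j\ge1}(I'+jI'')$, which contains a half-line. By \eqref{U}, $U_i(t)\varphi\ge c\pi_i$ for $t\in[t_0-1,t_0]$ if $t_0$ is large. The Neumann heat kernel is bounded below by a positive constant for these times, and the result follows.
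\end{proof}

\begin{proof}[Proof of Theorem \ref{th:pos}]
Replace $(y,u)$ by $e^{-\sigma t}(y,u)$. The system becomes $\dot y=(\cA-\sigma)y+mu$, and $g$ is a steady state with control $v$.

\smallskip
\noindent\textbf{Part 1: stabilization.}
Let $\theta=(1+\|v\|_{L^\infty})/\delta$ and $f=m(v+\theta g)$, so that $f\ge m$. Let $V_\theta$ be the semigroup generated by $\cA-\sigma-\theta m$. The Trotter product formula gives $e^{-\theta t}V(t)\le V_\theta(t)\le V(t)$ in the sense of positive operators. The feedback $u=v-\theta(y-g)$ produces the state
\[
y(t)=V_\theta(t)y_0+\int_0^tV_\theta(l)f\,dl\ge0 .
\]
The same formula holds with $g$ in place of $y(t)$ and $y_0$. Hence $y(t)-g=V_\theta(t)(y_0-g)$.

By Lemma \ref{lem:pos},
\[
g=V(t_1)g+\int_0^{t_1}V(l)mv\,dl\le C\pi,\qquad g-V_\theta(t_0)g=\int_0^{t_0}V_\theta(l)f\,dl\ge c\pi .
\]
It follows that $g\ge c\pi$, and that $V_\theta(t_0)g\le(1-c_0)g$ for some $c_0\in(0,1)$. For bounded $\varphi$ we also have $|V_\theta(t_1)\varphi|\le C\|\varphi\|_{L^\infty}\pi\le C\|\varphi\|_{L^\infty}g$. Therefore
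\begin{equation}\label{decay}
\|y(t_1+jt_0)-g\|_{L^\infty}\le C(1-c_0)^j\|y_0-g\|_{L^\infty}\qquad(j\in\N).
\end{equation}

\smallskip
\noindent\textbf{Part 2: exact control.}
Fix $T_*>\cT(G)$ and let $t_2=t_1+jt_0$. By Theorem \ref{th:main}(a) and Lemma \ref{lem:pos}, there is a bounded control $u$ on $(t_2,t_2+T_*)$ such that $y(t_2+T_*)=g$ and
\[
\|y(t)-g\|_{L^\infty}\le C\|y(t_2)-g\|_{L^\infty}\qquad(t_2\le t\le t_2+T_*).
\]
By \eqref{decay}, the right-hand side is at most $\delta/2$ for some $j\le C\log(2+\|y_0\|_{L^\infty})$. Then $y\ge\delta/2$ on $\omega\times G$ during this second stage. Hence $mu=\phi y$ for a bounded function $\phi$. With $\phi_0=\|\phi\|_{L^\infty}$, the state solves
\[
\dot y=(\cA-\sigma-\phi_0)y+(\phi+\phi_0)y,\qquad y(t_2)\ge0 .
\]
The Picard iterates of this equation are nonnegative, so $y\ge0$ everywhere. After time $t_2+T_*$ we use the control $v$, and the state remains equal to $g$.

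\smallskip
\noindent\textbf{Part 3: lower bound on the time.}
We use a test function, in the spirit of the waiting time estimates of \cite{LTZ}. Let the closed ball with centre $x_0$ and radius $\rho$ lie in $\Omega\setminus\omega$, and put $\varphi(x)=(\rho^2-|x-x_0|^2)_+^3$. Then $\varphi\in C_c^2(\Omega)$, and $\Delta\varphi\ge0$ near the boundary of the ball. So $\Delta\varphi\ge-C\varphi$ in $\Omega$.

Let $r_i$ be the real root of $\int k_i(l)e^{-r_il}dl=1$, and put
\[
\psi_i(a)=\frac1{\pi_i(a)}\int_a^{A_i}k_i(l)e^{-r_i(l-a)}dl .
\]
This function is bounded, nonnegative and nonzero. We have $\cR_i\psi_i=e^{r_it}$, so \eqref{adj2} gives $U_i^*(t)\psi_i=e^{r_it}\psi_i$. Thus $\Psi=\varphi\prod_i\psi_i$ belongs to $D(\cA^*)$, vanishes on $\omega\times G$, and satisfies $(\cA^*-\sigma)\Psi\ge-\lambda\Psi$ for some $\lambda>0$. Along any nonnegative controlled trajectory, $\frac{d}{dt}\langle y,\Psi\rangle\ge-\lambda\langle y,\Psi\rangle$. If $y_0=M$ and $y(T)=g$, this gives $\langle g,\Psi\rangle\ge e^{-\lambda T}M\langle1,\Psi\rangle$, which is the required bound.
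\end{proof}

\section{Further comments and open problems}

\subsection{A hypothesis on the end of fertility is needed}
Hypothesis $(H_4)$ cannot simply be removed from Theorem \ref{th:main}(a). Let $N=2$ and $0<\ell<L_i<A_i$, with $L_1/L_2$ irrational. Take
\[
k_i(a)=(a-\ell)_+\,\chi_i(a),
\]
where $\chi_i\in C^\infty(\R)$ is positive on $(-\infty,L_i)$ and zero elsewhere. The rates $\beta_i=k_i/\pi_i$ are continuous and satisfy $(H_2)$ and $(H_3)$ with $\hat a_i=\ell$. Every rectangle $G\subset\cJ$ has $\cT(G)<\infty$. But the only singularity of $k_i$ is at $\ell$, and the modulus of its Fourier transform is equivalent to $\chi_i(\ell)\xi^{-2}$. By Proposition \ref{prop:neg} with $\ell_1=\ell_2=\ell$, a rectangle of width $w<\ell$ does not give null controllability in any time.

\subsection{Growth depending on size}
Let $N=2$ and let $\mathsf g\in C^1([0,S])$ be positive. Replace $\partial_sy$ by $\partial_s(\mathsf gy)$, and the renewal condition in size by $\mathsf g(0)y|_{s=0}=\int_0^S\beta_2y\,ds$. In the variable $z_2=\int_0^sdr/\mathsf g(r)$, the function $\mathsf gy$ solves a system of the form \eqref{sys}. All our theorems apply when the transformed rates satisfy their hypotheses. The number $L_2$ is then the time needed to grow to the last fertile size.

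\subsection{Open problems}
\begin{itemize}
\item \textbf{Borderline cases.} We do not decide null controllability at the time $T=\cT(G)$, nor the value of $T_{\min}$ when $\cT(\overline G)<\cT(G)$. In particular, the width $w=d$ is left open.
\item \textbf{Interior breaks.} Under $(H_4)$ alone, we prove only the upper bound on $T_{\min}$. Breaks of $k_i$ before $L_i$ propagate further singularities, which a control might exploit.
\item \textbf{Control of fertile individuals.} If $G\not\subset\cJ$, we obtain only $T_{\min}\le\cT(G\cap\cJ)$. Outside $\cJ$, the adjoint state no longer solves a free heat equation along characteristics.
\end{itemize}

\section{Conclusion}
For net fertilities that satisfy $(H_5)$ and controls that act before reproduction, the null controllability of a population with several renewal conditions is governed by a linear flow whose periods are the last fertile values. Outside borderline cases, the minimal time is the hitting time of this flow. For age and size, every small control region suffices exactly when the two periods are incommensurable. Such a region also allows every bounded nonnegative population to be steered, through nonnegative states, to any persistent state that is bounded below on it.

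\end{document}
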